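# Robust Imitation Learning by Repeated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline imitation learning from $N$ state-action pairs, of which an $\epsilon$-fraction is arbitrarily corrupted. Robust Behavior Cloning handles this problem with a min-max tournament. The simpler alternative is to minimize a loss and, if needed, retrain. We determine what this alternative can achieve. With effective horizon $H\le1/\epsilon$, the best sub-optimality attainable by $T$ adaptively chosen minimizations is

$$H\,(H\epsilon)^{1-2^{-T}},$$

up to one logarithmic factor and the sampling error. The lower bound allows arbitrary objectives and needs only two actions. The upper bound comes from a per-sample loss anchored at the previous policy. We also show that the minimax rate over all learners, for a policy class $\Pi$ and uniformly over rewards, is $H^2\epsilon+H^{3/2}\sqrt{\log|\Pi|/N}$. Likelihood-ratio tournaments, including Robust Behavior Cloning, cannot attain it.

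## 1 Introduction

Behavior Cloning (BC) is popular because it asks little of the practitioner: choose a policy class and minimize one loss over it. For clean demonstrations, the log loss gives strong guarantees for every finite class that contains the expert [3].

Corrupted demonstrations break these guarantees. Liu, Tang, Li and Luo [1] let an adversary replace an $\epsilon$-fraction of the state-action pairs, and they discuss three remedies. The first minimizes a Median-of-Means (MOM) of the log loss. The second, Robust Behavior Cloning (RBC), solves a min-max MOM tournament. The third, Noisy BC [2], retrains several times with weights given by the previous policy.

They report that the first remedy works in experiments, and they adopt the tournament because it is easier to analyze. This suggests a question:

> **Can ordinary loss minimization replace the min-max problem in robust imitation learning, and how many training runs does it take?**

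One run is not enough, whatever the objective. For a fixed horizon and action set, the best errors after one, two and three runs are $\epsilon^{1/2}$, $\epsilon^{3/4}$ and $\epsilon^{7/8}$, up to a logarithm. A suitable tournament achieves $\epsilon$.

### 1.1 Main Contributions

- **(Algorithm)** We propose Anchored Behavior Cloning. Each run minimizes a sample average, and only the previous policy is stored. We also give a clipped tournament that does not need to know $\epsilon$.

- **(Theoretical guarantees)** The table compares our bounds with the bound stated in [1] and with those that standard arguments give for the best estimators we know of. Constants and confidence terms are omitted, and $A$ is the number of actions.

| Method | Corruption term | Sampling term |
|---|---|---|
| RBC [1] | $H^2\sqrt\epsilon$ | $H^2\sqrt{\log\lvert\Pi\rvert/N}$ |
| Hellinger estimation [3, 4, 5] | $H^{3/2}\sqrt\epsilon$ | $H^{3/2}\sqrt{\log\lvert\Pi\rvert/N}$ |
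| Total variation estimation [6, 7] | $H^2\epsilon$ | $H^2\sqrt{\log\lvert\Pi\rvert/N}$ |
| **Anchored BC, $T$ runs** | $H\big(H\epsilon\log\frac A\epsilon\big)^{1-2^{-T}}$ | $H^{3/2}\sqrt{\log\lvert\Pi\rvert/N}$ |
| **Clipped tournament** | $H^2\epsilon$ | $H^{3/2}\sqrt{\log\lvert\Pi\rvert/N}$ |

- **(Lower bounds)** Our main result is that the exponent $1-2^{-T}$ is optimal for every $T$. It covers medians, trimming, reweighting, regularization and any final aggregation of the trained policies. We also prove that the last row is minimax optimal, and that the square root of $\epsilon$ is unavoidable for RBC and for the $\rho$-estimator.

**Notation.** The letters $c,C$ denote positive universal constants. We write $\mathrm{TV}$ for total variation distance and $\overset d=$ for equality in law.

**Outline.** Section 2 gives the setup, Section 3 the algorithms, and Section 4 the results. Related work is in Section 5, and all proofs are in the Appendix.

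## 2 Problem Setup

### 2.1 Reinforcement Learning and Imitation Learning

Consider an MDP with a countable state space, $A\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. The transitions and rewards are unknown. Put $H=1/(1-\gamma)$ and $J_\pi=\mathbb E_\pi\sum_{h\ge0}\gamma^hr(s_h,a_h)$.

The expert $\pi_E$ may be stochastic. Its state visitation distribution is $\rho(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr_{\pi_E}(s_h=s)$. Since rewards are never observed, we state upper bounds for

$$\mathrm{Gap}(\pi)=\sup_r\,(J_{\pi_E}-J_\pi),$$

where the supremum is over all reward functions with values in $[0,1]$. Always $\mathrm{Gap}(\pi)\le H$.

### 2.2 Learning from corrupted demonstrations

We use the corruption model of [1], with independent clean pairs.

**Definition 2.1 (Corrupted demonstrations).** Let $0<\epsilon<1/2$. Draw $N$ independent pairs with $s_i\sim\rho$ and $a_i\sim\pi_E(\cdot|s_i)$. An adversary inspects them and replaces at most $\epsilon N$ pairs. The result is $\mathcal D$.

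A training run is one minimization over the policy class $\Pi$.

**Definition 2.2 ($T$-run learner).** The learner knows $\mathcal D$, $H$, $\epsilon$, the state and action spaces, and an upper bound on $|\Pi|$. In run $t=1,\dots,T$, it chooses an objective $F_t$ on the set of all policies, together with an order for breaking ties. It receives

$$\pi_t=\arg\min_{\pi\in\Pi}F_t(\pi).$$

The choice may depend on the data, on $\pi_1,\dots,\pi_{t-1}$ and on private randomness. The learner has no other access to $\Pi$. It may output any policy, inside or outside $\Pi$.

Objectives need not be additive, continuous or efficiently computable. BC and MOM minimization use one run, and $T$ reweighted fits of Noisy BC use $T$ runs. RBC falls outside the definition, because its objective contains a maximum over $\Pi$.

## 3 Our Algorithm

A loss must have bounded range to limit the influence of each sample, and this limits its total curvature. Suppose the curvature is spread over an interval of length $w$. An error $x$ then costs about $x^2/w$. The adversary can offset a cost of order $\epsilon$, so the error is about $\sqrt{\epsilon w}$.

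After one run we know roughly where the expert is, and we can concentrate the curvature there. Iterating $w\leftarrow\sqrt{\epsilon w}$ from $w=1$ suggests the exponent $1-2^{-T}$.

### 3.1 Anchored Behavior Cloning

For a policy $\pi$, write $\bar\pi=(1-\epsilon)\pi+\epsilon/A$.

**Definition 3.1 (Anchored loss).** For an anchor $\mu(b|s)\in[0,1]$ and a width $w\in(0,1]$, let

$$\ell_{\mu,w}(\pi;s,a)=\sum_b\int_1^{\bar\pi(b|s)}\frac{z-\mathbf 1\{a=b\}}{w\,\mu(b|s)+|z-\mu(b|s)|}\,dz .$$

For $\mu\equiv0$ this is $-\log\bar\pi(a|s)$ plus a constant. Otherwise the weight peaks at the anchor and decays slowly away from it. The slow decay lets a run repair states where the anchor is poor.

For a confidence level $\delta\in(0,1)$, set

$$\Lambda=\log\frac A\epsilon,\qquad L=\log\frac{T|\Pi|^2}{\delta},\qquad \kappa=16000\,H\epsilon\Lambda,\qquad \sigma=\sqrt{\frac{2000\,HL}{N}},$$

$$w_t=\min\big\{1,\ \max\{\kappa^{1-2^{-t}},\sigma\}\big\}.$$

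An upper bound on $|\Pi|$ may replace $|\Pi|$ here and in the guarantees. We have not optimized constants.

**Algorithm 1 (Anchored Behavior Cloning).**

1. Independently with probability $\epsilon$, replace each action in $\mathcal D$ by a uniformly random action.
2. Set $\mu_0\equiv0$.
3. For $t=1,\dots,T$, compute
$$\pi_t=\arg\min_{\pi\in\Pi}\frac1N\sum_{(s,a)\in\mathcal D}\ell_{\mu_{t-1},w_{t-1}}(\pi;s,a),\qquad \mu_t=\bar\pi_t .$$
4. Return $\pi_T$.

### 3.2 The clipped tournament

Our benchmark for unrestricted learners is the following min-max estimator.

**Definition 3.2 (Clipped tournament).** For $w\in(0,1]$, let $g_{\pi,\pi'}(s,a)$ be the number

$$\frac{\pi'(a|s)-\pi(a|s)}{w\,(\pi'(a|s)+\pi(a|s))}$$

clipped to $[-1,1]$, with $0/0=0$. Define

$$Z_{\pi,\pi'}(s,a)=g_{\pi,\pi'}(s,a)-\sum_b\frac{\pi(b|s)+\pi'(b|s)}2\,g_{\pi,\pi'}(s,b),$$

$$\hat\pi^{\rm CT}=\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\frac1N\sum_{(s,a)\in\mathcal D}Z_{\pi,\pi'}(s,a).$$

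Unlike RBC, this estimator uses the probabilities of actions that were not recorded.

## 4 Theoretical Analysis

We first bound a distance between policies, then the sub-optimality, and then give the lower bounds. The following assumption holds throughout.

**Assumption 4.1.** The class $\Pi$ is finite and contains $\pi_E$.

### 4.1 The upper bound for the policy distance

Small relative errors in action probabilities tend to cancel along a trajectory, while large ones add up. We therefore use a distance that is quadratic for the former and linear for the latter:

$$\phi_w(p,q)=\min\Big\{|p-q|,\frac{(p-q)^2}{wp}\Big\},\qquad \Phi_w(\pi)=\mathbb E_{s\sim\rho}\sum_a\phi_w\big(\pi_E(a|s),\pi(a|s)\big),$$

with $\phi_w(0,q)=q$.

**Theorem 4.1.** Each of the following holds with probability at least $1-\delta$.

(a) If $\kappa,\sigma\le1$, then Algorithm 1 satisfies $\Phi_{w_T}(\pi_T)\le 9w_T/H$.

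(b) The clipped tournament with width $w$ satisfies
$$\Phi_w(\hat\pi^{\rm CT})\le96\Big(\epsilon+\frac{\log(|\Pi|/\delta)}{wN}\Big).$$

Exact minimization is not needed in (a). If every run has optimization error at most $\tau$ and $\epsilon+\tau<1/2$, the proof applies with $\epsilon+\tau$ in place of $\epsilon$, both in the algorithm and in the bound.

### 4.2 The upper bound for the sub-optimality

**Theorem 4.2.** Each of the following holds with probability at least $1-\delta$.

(a) For every $T\ge1$, Algorithm 1 satisfies
$$\mathrm{Gap}(\pi_T)\le CH\Big(H\epsilon\log\frac A\epsilon\Big)^{1-2^{-T}}+CH^{3/2}\sqrt{\frac{\log(T|\Pi|/\delta)}N}.$$

(b) With $w=\min\{1,\sqrt{H\log(|\Pi|/\delta)/N}\}$,
$$\mathrm{Gap}(\hat\pi^{\rm CT})\le CH^2\epsilon+CH^{3/2}\sqrt{\frac{\log(|\Pi|/\delta)}N}.$$

Part (b) improves even on the minimum of the earlier bounds. For $\epsilon=H^{-2}$ and $N=H^3\log|\Pi|$, all of them are at least of order $\sqrt H$, while (b) is $O(1)$.

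### 4.3 The lower bounds

From now on, let $\alpha=\min\{1,H\epsilon\}$.

A *likelihood-ratio rule* receives $\Pi$ as a list and selects an index using only the numbers $\pi(a_i|s_i)/\pi'(a_i|s_i)$, for $\pi,\pi'\in\Pi$, and private randomness. RBC is such a rule for every batch size. So is the $\rho$-estimator applied to the pairs.

**Proposition 4.3.**

(a) For every $N\ge1$, $K\ge2$ and every learner, even one that knows $\Pi$, some instance with $|\Pi|\le K$ has
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\Big\{H,\ H^2\epsilon+H^{3/2}\sqrt{\log K/N}\Big\}.$$

(b) For every likelihood-ratio rule, some instance with $|\Pi|=2$ and three actions has $J_{\pi_E}-J_{\hat\pi}\ge H\sqrt\alpha/3$ with probability at least $1/2-o(1)$ as $N\to\infty$.

Our main theorem matches Theorem 4.2(a).

**Theorem 4.4.** Fix $T\ge1$, $\gamma$ and $\epsilon$, and let $N$ be sufficiently large. For every $T$-run learner there is an instance with two actions, a fixed reward function and $\log|\Pi|\le N^{3/4}$ on which

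$$\mathbb E\,[J_{\pi_E}-J_{\hat\pi}]\ \ge\ c\,H\,\alpha^{1-2^{-T}}.$$

The constant $c$ does not depend on $T$. The adversary changes only actions, and the expert has the largest return in $\Pi$.

On these instances the sampling term tends to zero, so the clipped tournament has error $O(H^2\epsilon)$. Any larger loss is caused by the limit on training runs.

For fixed $H$ and $A$ and $\epsilon\to0$, Theorems 4.2 and 4.4 together show that

$$T=(1+o(1))\log_2\log(1/\epsilon)$$

runs are necessary and sufficient for a corruption term of order $\epsilon\,\mathrm{polylog}(1/\epsilon)$. Indeed, $2^T\ge\log(1/\epsilon)$ suffices, and $2^{-T}\log(1/\epsilon)=O(\log\log(1/\epsilon))$ is necessary.

**Remark 4.1.** Theorem 4.4 is a worst case over policy classes. It does not exclude faster methods that exploit a known parametrization. As in [3], the expert need not be optimal among all policies, and we do not claim the lower bounds under that stronger assumption.

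## 5 Related Work

**Imitation Learning.** The compounding bound $H^2\epsilon$ goes back to Ross and Bagnell [8]. Foster, Block and Misra [3] analyze log-loss BC through the Hellinger distance between trajectories. Rohatgi et al. [4] treat misspecification with the $\rho$-estimator, and they prove an $\Omega(H)$ approximation barrier for next-token objectives. Their barrier is the closest predecessor of Theorem 4.4. It restricts the form of the learner and concerns a factor in squared Hellinger distance. Ours allows every objective and determines the exponent of $\epsilon$ in the return. Sriraman et al. [9] study the different problem of learning from a noisy expert.

**Robust estimation.** Our tournament combines Huber's clipping of likelihood ratios [10] with centered test statistics of the kind used by Baraud [11]. Its width interpolates between tests for Hellinger distance [5] and for total variation [6, 7]. The anchored loss is a proper scoring rule in Schervish's integral form [12], with a weight designed for retraining. Aiyer et al. [13] show that the log-likelihood score cannot rank models by total variation. That result concerns one particular score.

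**Adaptivity and martingales.** The proof of Theorem 4.4 follows the pattern of round elimination [14], and similar square-root recursions occur in batched bandits [15]. The one-run construction was suggested by the maximal variation of bounded martingales [16]. Anand, Benford and Guo [17] express total variation between product measures through predictable increments, a device related to Lemma A.1.

### 5.1 Summary and Future Works

We determined the exponent of the corruption error for every number of training runs, and the minimax rate when the learner is unrestricted. A factor of at most $\log(A/\epsilon)$ remains between the two $T$-run bounds. We have not treated dependent pairs, and we have not evaluated the anchored loss experimentally.

## Appendix A Proofs

We begin with three lemmas. The first converts the policy distance into return.

**Lemma A.1.** For every policy $\pi$ and $w\in(0,1]$,
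$$\mathrm{Gap}(\pi)\le Hw/4+2H^2\Phi_w(\pi).$$

*Proof.* Let $f(x)$ equal $1-x$ on $[0,1-w]$, equal $(1+w-x)^2/(4w)$ on $[1-w,1+w]$, and vanish beyond. Then $f(x)\ge(1-x)_+$ and $f(1)=w/4$. The derivative $f'$ takes values in $[-1,0]$ and is $1/(2w)$-Lipschitz. Hence, for $x\le2$ and $y\ge0$,

$$f(xy)-f(x)-xf'(x)(y-1)\le2\min\{|y-1|,(y-1)^2/w\}.$$

This also holds for $x>2$. There the left side is $f(xy)\le f(2y)$, and $f(2y)$ is its value at $x=2$.

Let $p,q$ be action distributions. Take $y=q_a/p_a$ and average over $a\sim p$. Since $|xf'(x)|\le2$, the linear term contributes at most $2\sum_{a:p_a=0}q_a$. Therefore

$$\mathbb E_{a\sim p}f(xq_a/p_a)\le f(x)+2\sum_a\phi_w(p_a,q_a).\tag{1}$$

Let $W_h=\prod_{j\le h}\pi(a_j|s_j)/\pi_E(a_j|s_j)$. The total variation distance between the two trajectory laws through step $h$ is $\mathbb E_{\pi_E}(1-W_h)_+$. By (1), it is at most

$$\frac w4+2\sum_{j\le h}\mathbb E_{\pi_E}\sum_a\phi_w\big(\pi_E(a|s_j),\pi(a|s_j)\big).$$

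Multiply by $\gamma^h$ and sum over $h$. ∎

The second lemma controls the lower tail of the anchored loss.

**Lemma A.2.** Fix $\mu,w,\pi$. At a state $s$, write $p_b=\bar\pi_E(b|s)$, $q_b=\bar\pi(b|s)$ and $\mu_b=\mu(b|s)$, and let

$$D(s)=\sum_b\frac{(q_b-p_b)^2}{wp_b+|\mu_b-p_b|+|q_b-p_b|}.$$

Let $Z=\ell_{\mu,w}(\pi;s,a)-\ell_{\mu,w}(\pi_E;s,a)$, where $s\sim\rho$ and $a\sim\bar\pi_E(\cdot|s)$. Then, for $\lambda=w/2$,

$$\mathbb Ee^{-\lambda Z}\le\exp(-\lambda\,\mathbb ED/50).$$

*Proof.* Put $\omega_b(z)=1/(w\mu_b+|z-\mu_b|)$ and $I_b(z)=\int_{p_b}^z\omega_b$. Then

$$Z=\sum_b\int_{p_b}^{q_b}z\,\omega_b(z)\,dz-I_a(q_a).\tag{2}$$

Applying $\log x\le x-1$ to $x=\sum_bp_be^{\lambda I_b(q_b)}$ gives

$$\log\mathbb E[e^{-\lambda Z}\mid s]\le-\lambda\sum_b\int_{p_b}^{q_b}\big(z-p_be^{\lambda I_b(z)}\big)\,\omega_b(z)\,dz .$$

Fix $b$, drop the subscript, and put $d=|q-p|$. Since $\omega(z)\le1/(wz)$, the number $pe^{\lambda I(z)}$ lies between $p$ and $\sqrt{pz}$. The oriented integral is therefore at least the integral of $|z-\sqrt{pz}|\,\omega(z)$ over the interval between $p$ and $q$.

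Keep only the half of this interval nearer to $p$. There $z\ge p/2$, so $|z-\sqrt{pz}|\ge0.4|z-p|$. Also $1/\omega(z)\le2(wp+|\mu-p|+d)$. The integral is thus at least

$$\frac{d^2}{40\,(wp+|\mu-p|+d)}.$$

Since $D(s)\le2$, we obtain $\mathbb E[e^{-\lambda Z}\mid s]\le e^{-\lambda D(s)/40}\le1-\lambda D(s)/50$. Average over $s$. ∎

The third lemma describes one state of the hard instance. Here $P$ is the expert's probability of action 1, and $Y$ is a recorded action. The decoy for run $t$ is $Q_t$, and $V_t$ is the information revealed after that run.

**Lemma A.3.** Suppose $\alpha^{-2^{-T}}\ge2$. There exist a finite set $G\subset[0,1]$ containing $0$ and finitely-valued random variables $P,Q_1,\dots,Q_T\in G$, $Y\in\{0,1\}$ and $V_0,\dots,V_T$ with the following properties.

1. $V_0$ is constant, and $V_t$ determines $V_{t-1}$ and $Q_t$.
2. $(V_{t-1},Y,Q_t)\overset d=(V_{t-1},Y,P)$ for $1\le t\le T$.
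3. $R=\mathbb E[Y\mid V_T,P]$ satisfies $\mathbb E|R-P|\le\alpha/2$.
4. Some $\theta=\theta(V_T,P)\in[-\frac12,\frac12]$ satisfies $\mathbb E[\theta\mid V_T]=0$ and $\mathbb E[\theta P]\ge c\,\alpha^{1-2^{-T}}$.

*Proof.* **Scales.** Let $m_0=2$ and, for $1\le t\le T$, let

$$m_t=\big\lceil512\cdot4^{T-t}\alpha^{-2+2^{1-t}}\big\rceil .$$

The hypothesis makes this sequence nondecreasing. Using $\lceil x\rceil\le2x$ for $x\ge1$, we get

$$\frac{\sqrt{m_{t-1}}}{m_t}\le\frac\alpha8\,2^{t-T},\qquad m_T^{-1/2}\ge\frac{\alpha^{1-2^{-T}}}{32}.\tag{3}$$

**Approximate decoys.** Let $U$ be uniform on $[0,1]$. Given $U$, let $Y,X_1,X_2,\dots$ be independent Bernoulli$(U)$ variables. Put $C_t=(X_1,\dots,X_{m_t-2})$. The posterior of $U$ given $C_t$ is a Beta law with mean

$$M_t=\Big(1+\sum_{i\le m_t-2}X_i\Big)\Big/m_t$$

and variance at most $1/(4m_t)$. Draw $U_t$ from this posterior with fresh randomness. Then $(C_t,U_t)\overset d=(C_t,U)$.

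Let $\eta_t$ be the total variation distance between the laws of $(C_{t-1},U_t,Y)$ and $(C_{t-1},U,Y)$. The first two coordinates have the same law in both triples. Also $\mathbb E[Y\mid C_{t-1},U]=U$ and $\mathbb E[Y\mid C_t,U_t]=M_t$. Hence

$$\begin{aligned}\eta_t&=\mathbb E\big|\mathbb E[M_t\mid C_{t-1},U_t]-U_t\big|=\mathbb E\big|\mathbb E[M_t\mid C_{t-1},U]-U\big|\\&=\frac{m_{t-1}}{m_t}\,\mathbb E|M_{t-1}-U|\le\frac{\sqrt{m_{t-1}}}{2m_t}.\end{aligned}$$

By (3), $\sum_t\eta_t\le\alpha/8$.

**Exact decoys.** For each value of $(C_{t-1},Y)$, maximally couple the conditional law of $U_t$ to that of $U$. This produces $U_t'$ from $(C_{t-1},Y,U_t)$ and fresh randomness, with

$$(C_{t-1},Y,U_t')\overset d=(C_{t-1},Y,U),\qquad\Pr(U_t'\ne U_t)=\eta_t .$$

Round $U$ and $U_t'$ down to a grid $G$ of mesh $\xi$, and call the results $P$ and $Q_t$. Set $V_t=(C_t,Q_1,\dots,Q_t)$, which gives property 1.

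The variables $Q_1,\dots,Q_{t-1}$ are functions of $(C_{t-1},Y)$ and of randomness independent of $(C_{t-1},Y,U,U_t')$. Appending them preserves the equality in law, which gives property 2.

**Corruption cost.** For every measurable $h$ with $|h|\le1$, we have $\mathbb E[(Y-U)h(U,C_T,U_1,\dots,U_T)]=0$. Replacing each $U_t$ by $U_t'$ changes this expectation by at most $2\sum_t\eta_t$. Choose $h$ so that, after the replacement, it is the sign of $\mathbb E[Y-U\mid V_T,P]$. This gives $\mathbb E|R-P|\le\alpha/4+\xi$. Property 3 follows for $\xi\le\alpha/4$.

**Remaining uncertainty.** The variable $V_T$ is a function of the $m_T-1$ coin flips $(C_T,Y)$ and independent randomness. Given the number of ones among these flips, it is independent of $U$.

This number has $m_T$ possible values. For $U\in[\frac14,\frac34]$, each has conditional probability at most $C/\sqrt{m_T}$. So for every function $h$ and every $x>0$,

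$$\Pr\big(|U-h(V_T)|\le x,\ U\in[\tfrac14,\tfrac34]\big)\le2Cx\sqrt{m_T}.$$

Taking $x=1/(8C\sqrt{m_T})$ shows that $\mathbb E|P-h(V_T)|\ge c/\sqrt{m_T}-\xi$.

Let $P'$ be a conditionally independent copy of $P$ given $V_T$, and put $\theta=\frac12\mathbb E[\operatorname{sign}(P-P')\mid V_T,P]$. By symmetry $\mathbb E[\theta\mid V_T]=0$, and by Jensen's inequality

$$\mathbb E[\theta P]=\tfrac14\mathbb E|P-P'|\ge\tfrac14\mathbb E\big|P-\mathbb E[P\mid V_T]\big|.$$

For small enough $\xi$, property 4 follows from (3). ∎

### A.1 Proof of Theorem 4.1

**Part (a).** Since $\kappa,\sigma\le1$, the widths satisfy

$$1=w_0\ge\dots\ge w_T\ge\kappa\ge H\epsilon,\qquad w_t^2\ge\max\{\kappa w_{t-1},\sigma^2\}.\tag{4}$$

Apply the random replacements of step 1 to the clean sample as well. This gives an i.i.d. sample from $\rho\times\bar\pi_E$ that differs from the training set in at most $\epsilon N$ places.

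*One run.* In the notation of Lemma A.2, $\int_{\epsilon/A}^1\omega_b=\Lambda$ in the first run. In later runs $w\mu_b\ge\epsilon^2/A$, so this integral is at most $2\log(1+A/\epsilon^2)\le4\Lambda$.

In the sum in (2), the positive terms total at most $4\Lambda\sum_bq_b$, and the negative terms total at least $-4\Lambda\sum_bp_b$. Hence $|Z|\le8\Lambda$. For $\pi=\pi_t$ the training average of $Z$ is nonpositive, so its clean average is at most $16\Lambda\epsilon$.

Apply Lemma A.2 and Markov's inequality to the clean sample. Take a union bound over the at most $T|\Pi|^2$ choices of run, anchor and policy. With probability at least $1-\delta$, for every $t$,

$$\mathbb ED_t\le800\Lambda\epsilon+\frac{100L}{w_{t-1}N}=\frac{\kappa w_{t-1}+\sigma^2}{20Hw_{t-1}}\le\frac{w_t^2}{10Hw_{t-1}}.\tag{5}$$

Here $D_t$ is the function $D$ for $(\mu_{t-1},w_{t-1},\pi_t)$, and the expectation is over $s\sim\rho$.

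*The recursion.* Let $w'\le w$, $d=|q-p|$ and $d_0=|\mu-p|$. We claim that

$$\phi_{w'}(p,q)\le\frac{5w}{w'}\cdot\frac{d^2}{wp+d_0+d}+\frac{w'}{2w}\,d_0\,\mathbf 1\{d_0>wp\}.\tag{6}$$

If $d_0\le wp$, the first term is at least $5d^2/(2w'p+d)\ge\phi_{w'}(p,q)$. Now suppose $d_0>wp$. If the second term is at least $d$, we are done. Otherwise $wp+d_0+d\le5(w/w')d$, so the first term is at least $d$. This proves (6).

Let $\bar\Phi_t=\mathbb E_{s\sim\rho}\sum_b\phi_{w_t}(\bar\pi_E(b|s),\bar\pi_t(b|s))$ for $t\ge1$, and let $\bar\Phi_0=0$. We have $d_0\mathbf 1\{d_0>wp\}\le\phi_w(p,\mu)$. In the first run the indicator vanishes, because $\mu=0$ and $w=1$. So (5) and (6) give

$$\bar\Phi_t\le\frac{w_t}{2H}+\frac{w_t}{2w_{t-1}}\bar\Phi_{t-1}.$$

By induction, $\bar\Phi_T\le w_T/H$.

*Removing the smoothing.* Let $p,q$ now be unsmoothed probabilities, with $d=|p-q|$. If $\max\{p,d\}<\epsilon/A$, then $\phi_w(p,q)\le\epsilon/A$. Otherwise $\bar p\le2\max\{p,d\}$ and $|\bar p-\bar q|\ge d/2$, which gives $\phi_w(p,q)\le8\phi_w(\bar p,\bar q)$. By (4),

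$$\Phi_{w_T}(\pi_T)\le8\bar\Phi_T+\epsilon\le9w_T/H .$$

**Part (b).** Fix $\pi\in\Pi$, and write $p=\pi_E(\cdot|s)$, $q=\pi(\cdot|s)$, $g=g_{\pi_E,\pi}$ and $Z=Z_{\pi_E,\pi}$. Put

$$\Psi(\pi)=\mathbb E_s\sum_a(q_a-p_a)g_a=\mathbb E_s\sum_a\min\Big\{|q_a-p_a|,\frac{(q_a-p_a)^2}{w(p_a+q_a)}\Big\}.$$

Considering the cases $q_a\le2p_a$ and $q_a>2p_a$ shows that $\Phi_w\le3\Psi$.

Always $|Z|\le2$, and for a clean pair $\mathbb EZ=-\Psi/2$. Since $Z$ is $g$ centered under $(p+q)/2$,

$$\mathbb EZ^2\le\mathbb E_s\sum_a(p_a+q_a)g_a^2\le\Psi/w .$$

Take $\lambda=w/4$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\lambda Z}\le e^{-\lambda\Psi/4}$. Corruption changes an average of $Z$ by at most $4\epsilon$. So with probability at least $1-\delta$, for all $\pi\in\Pi$,

$$\frac1N\sum_{\mathcal D}Z_{\pi_E,\pi}\le-\frac{\Psi(\pi)}4+\eta,\qquad\eta=4\epsilon+\frac{4\log(|\Pi|/\delta)}{wN}.$$

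The tournament objective at $\pi_E$ is thus at most $\eta$. Since $Z_{\pi,\pi'}=-Z_{\pi',\pi}$, the objective at any $\pi$ is at least $\Psi(\pi)/4-\eta$. Hence $\Psi(\hat\pi^{\rm CT})\le8\eta$. ∎

### A.2 Proof of Theorem 4.2

For (a), if $\kappa>1$ or $\sigma>1$, the claim follows from $\mathrm{Gap}\le H$. Otherwise Lemma A.1 and Theorem 4.1(a) give $\mathrm{Gap}(\pi_T)\le19Hw_T$.

For (b), the case $w=1$ is again trivial. Otherwise Lemma A.1 and Theorem 4.1(b) give $\mathrm{Gap}(\hat\pi^{\rm CT})\le192H^2\epsilon+193Hw$. ∎

### A.3 Proof of Proposition 4.3

All our lower bounds use MDPs with a single decision. The initial state is uniform on $[S]=\{1,\dots,S\}$. Action $a$ at state $s$ earns $u(s,a)\in[0,1]$. With probability $u(s,a)$ it leads to an absorbing state with reward 1, and otherwise to an absorbing state with reward 0. All policies in $\Pi$ play the same fixed action at absorbing states. Thus

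$$\rho([S])=\frac1H,\qquad J_\pi=\frac HS\sum_{s\in[S]}\sum_a\pi(a|s)u(s,a).$$

With actions $\{0,1\}$, we write $\pi(s)=\pi(1|s)$ and take $u(s,a)=\frac12+(a-\frac12)\theta(s)$, where $|\theta(s)|\le\frac12$. Then

$$J_{\pi_E}-J_\pi=\frac HS\sum_{s\in[S]}\big(\pi_E(s)-\pi(s)\big)\theta(s).\tag{7}$$

Each adversary below stops when its budget is exhausted.

**Part (a).** Give each $s$ its own two absorbing states. For $v\in\{\pm1\}^S$, let $\pi_E(s)=\frac12+\beta v_s$ and $\theta(s)=v_s/2$. Let $\Pi$ consist of these $2^S$ experts. The distribution $\rho$ does not depend on $v$.

Replacing $r$ by $1-r$ at $s$ and at its absorbing states reverses the sign of the corresponding term in (7). Hence

$$\mathrm{Gap}(\hat\pi)\ge\frac H{2S}\sum_s|\pi_E(s)-\hat\pi(s)|.$$

Suppose that changing one coordinate of $v$ changes the law of $\mathcal D$ by at most $1/2$ in total variation. Then, for uniform $v$, each summand has expectation at least $\beta/2$, so $\mathbb E\,\mathrm{Gap}\ge H\beta/4$. We meet this condition in two ways.

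- *Sampling.* Take $S=\lfloor\log_2K\rfloor$, $\beta=\frac18\min\{1,\sqrt{HS/N}\}$ and no corruption. The KL divergence between neighboring laws is at most $22N\beta^2/(HS)\le1/2$, and Pinsker's inequality applies.
- *Corruption.* Take $S=1$ and $\beta=\alpha/4$. The adversary couples each action at the initial state to a fair coin. The expected number of changes is $N\beta/H\le\epsilon N/4$, so the budget is exceeded with probability at most $1/4$. Both data laws are therefore within $1/4$ of a common law.

The larger of the two bounds proves (a).

**Part (b).** Take $S=1$, actions $\{1,2,3\}$ and $u(s,a)=\mathbf 1\{a\ne1\}$. Let $\beta=\alpha/2$, and choose $x>0$ with $\cosh x=1/(1-\beta)$. The class consists of

$$\pi_E=\Big(\frac{1-\beta}2,\frac{1-\beta}2,\beta\Big),\qquad\pi'=\Big(\frac{1-\beta}2e^x,\frac{1-\beta}2e^{-x},0\Big).$$

The adversary replaces action 3 by a uniform element of $\{1,2\}$. It stays within budget with probability $1-o(1)$.

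Without the budget cap, the log-likelihood ratios are independent and symmetric about zero. The input to the rule then has the same law for both orderings of the list. For one ordering, the rule selects $\pi'$ with probability at least $1/2-o(1)$. Finally,

$$J_{\pi_E}-J_{\pi'}=H\,\frac{1-\beta}2(e^x-1)\ge H\,\frac{1-\beta}2\sinh x\ge\frac H2\sqrt\beta\ge\frac{H\sqrt\alpha}3 .\qquad∎$$

### A.4 Proof of Theorem 4.4

Throughout, $o(1)$ refers to $N\to\infty$ with $T,\gamma,\epsilon$ fixed. It is uniform over learners. The learner is given the bound $|\Pi|\le\exp(N^{3/4})$.

First suppose $\alpha^{-2^{-T}}<2$, and use the corruption instance of Proposition 4.3(a). Its two data laws are $o(1)$ apart. Averaging (7) over $v$ gives expected sub-optimality $H\alpha/8-o(1)$, which suffices. From now on, Lemma A.3 applies.

**The instance.** Put $S=\lceil N^{4/3}\rceil$ and $k=\lceil N^{2/3}\log N\rceil$. Use the two-action MDP of A.3, with one common pair of absorbing states.

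Give each $s\in[S]$ an independent copy of $(V_T,P)$. This determines $V_t(s)$, $Q_t(s)$, $R(s)$ and $\theta(s)$. Identify policies with vectors indexed by $[S]$, and set

$$q_t=(Q_t(s))_s\quad(t\le T),\qquad q_{T+1}=\pi_E=(P(s))_s .$$

Let $B(x,j)$ be the Hamming ball of radius $j$ around $x$ in $G^S$. Define

$$k_t=3(T+1-t)k,\qquad\Pi_t=\bigcup_{j\le t}B(q_j,k_j),\qquad\Pi=\Pi_{T+1}.$$

Then $\log|\Pi|\le\log(T+1)+3Tk\log(S|G|)\le N^{3/4}$ for large $N$.

The adversary maximally couples each recorded action at $s\in[S]$ to a Bernoulli$(R(s))$ variable. By property 3 and the law of large numbers, it stays within budget with probability $1-o(1)$.

**Idealized data.** We make two changes to the experiment. First, remove the budget cap. Second, consider the relative visitation frequency $J_{\pi_E}/H$ of the rewarding state among the two absorbing states. When generating data, replace it by its mean over instances.

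This frequency lies in $[\frac14,\frac34]$ and has variance at most $1/(16S)$. So the second change costs at most $N/S$ in KL divergence. Together, the changes alter the joint law of instance and data by $o(1)$ in total variation. The recorded states are now independent of the instance.

Let $Y(s)$ be the first action recorded at $s$. If $s$ is unvisited, draw $Y(s)$ from Bernoulli$(R(s))$. Given the recorded states, the triples $(V_T(s),P(s),Y(s))$ are independent copies of the triple in Lemma A.3.

Let $\mathcal K$ be the set of states in $[S]$ recorded more than once. Then $\mathbb E|\mathcal K|\le N^2/S$, so $|\mathcal K|\le k$ with probability $1-o(1)$.

**A restricted execution.** Run the learner with the same private randomness, but answer run $t$ by minimizing over $\Pi_t$. We show that this agrees with the true execution with probability $1-o(1)$.

Let $\mathcal F_t$ be generated by the private randomness, the data, and all $Y(s)$ and $V_t(s)$. The set $\Pi_t$ is $\mathcal F_t$-measurable for $t\le T$. By induction, the objective $F_t$ of the restricted execution is $\mathcal F_{t-1}$-measurable. Using its tie-breaking order, we may regard $F_t$ as an injective real function on $G^S$.

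Fix $t$ and condition on $\mathcal F_{t-1}$, with $|\mathcal K|\le k$. The variables at different states remain independent. For $s\notin\mathcal K$, properties 1 and 2 show that $Q_t(s),\dots,Q_T(s),P(s)$ all have the same conditional law.

Let $x^\circ$ denote $x$ with its coordinates in $\mathcal K$ set to zero. Then $q_t^\circ,\dots,q_{T+1}^\circ$ all have the same conditional law $\nu$, and $\nu$ is a product measure. Define

$$f(x)=\min_{y\in B(x,\,k_{t+1}+k)}F_t(y),$$

and let $\tau$ be the smallest number with $\nu(f\le\tau)\ge1/N$.

*The later balls do not beat $\tau$.* For $j>t$, we have $B(q_j,k_j)\subseteq B(q_j^\circ,k_{t+1}+k)$. Also $\nu(f<\tau)<1/N$. So, except with probability $T/N$, every policy in these balls has $F_t\ge\tau$.

*The current ball reaches $\tau$.* McDiarmid's inequality [18] states that if a function of $S$ independent coordinates is 1-Lipschitz in Hamming distance, then each one-sided deviation of size $x$ from its mean has probability at most $e^{-2x^2/S}$. Applying both sides to the distance from a nonempty set $E$ gives

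$$\nu(E)\,\nu\big(\operatorname{dist}(\cdot,E)\ge k\big)\le e^{-k^2/S}.$$

Take $E=\{f\le\tau\}$. Except with probability $Ne^{-k^2/S}=o(1)$, the vector $q_t^\circ$ is within distance $k$ of $E$. In that case some policy with $F_t\le\tau$ is within distance $k+k+(k_{t+1}+k)=k_t$ of $q_t$.

Since $F_t$ is injective, these two facts imply that its minimizer over $\Pi$ lies in $\Pi_t$. A union bound over $t$ shows that the two executions agree with probability $1-o(1)$.

**The return.** The restricted output $\tilde\pi$ is a function of the private randomness, the data and $(V_T(s))_s$. Conditionally on these, $\theta(s)$ has mean zero at every unvisited state, by property 4. At most $N$ states are visited. Hence (7) gives

$$\mathbb E\,[J_{\pi_E}-J_{\tilde\pi}]\ge H\Big(\mathbb E[\theta P]-\frac NS\Big)\ge cH\alpha^{1-2^{-T}}-o(1).$$

Returns lie in $[0,H]$, so the same bound holds for the true execution on the true data.

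It remains to check that the expert is best in $\Pi$. For $t\le T$, properties 1 and 4 give $\mathbb E[\theta Q_t]=0$. By the law of large numbers and $k_t=o(S)$, the right side of (7) converges in probability to $H\,\mathbb E[\theta P]>0$, uniformly over $\pi\in\Pi_T$.

Conditioning on the event that the expert is best therefore changes the expected sub-optimality by $o(1)$. Some instance in this event attains the claimed bound. ∎
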